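# The Sample Complexity of Outperforming the Best Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the aggregation of $K$ bounded predictors under the squared loss, and ask how soon a learner can stop and return a predictor at least as good as the best of them. Van der Hoeven, Zhivotovskiy and Cesa-Bianchi showed that stopping is safe once the variance of their online algorithm is large. We determine how early any method can stop. If some convex combination improves on the best predictor by a small amount $\Gamma$, then $\Theta(\sqrt{K\log K}/\Gamma)$ samples are necessary and sufficient. This is the geometric mean of the sample complexities of model selection aggregation and convex aggregation. For small $\Gamma$, our bounds are also sharp in the confidence level and in a prescribed winning margin. They assume nothing about the distribution beyond boundedness. An optimal method must leave the convex hull, because convex weights need $\Omega(K/(\Gamma\log K))$ samples. Finally, we adapt to an unknown $\Gamma$ at the price of an iterated logarithm, which cannot be avoided.

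## 1. Introduction

In the aggregation problem, the learner is given a dictionary $\mathcal F=\{f_1,\dots,f_K\}$ of functions $\mathcal X\to[-1,1]$ and reads i.i.d. pairs $(X_t,Y_t)$ from an unknown distribution $P$ on $\mathcal X\times[-1,1]$. We call $(\mathcal F,P)$ an *instance*. The risk of $f$ is $R(f)=\mathbb E(f(X)-Y)^2$, and $R^\star=\min_{f\in\mathcal F}R(f)$. With $T$ samples, the best general bound on the excess risk $R(\hat f)-R^\star$ is of order $\log(K)/T$.

Van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2022), henceforth HZC, observed that this remainder can sometimes be removed. Their Algorithm 1, run on a finite set $\mathcal G$ of $[-1,1]$-valued functions, predicts with mixtures $\hat f_t$ of $\mathcal G$. Define its regret and variance by
$$\mathcal R(g)=\sum_t\big[(\hat f_t(X_t)-Y_t)^2-(g(X_t)-Y_t)^2\big],\qquad V(g)=\sum_t(\hat f_t(X_t)-g(X_t))^2.$$
With the tuning of their Example 1, on every sequence and for every $g\in\mathcal G$,
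$$\mathcal R(g)\le 32\log|\mathcal G|-\tfrac12V(g).\tag{1}$$
Their Algorithm 3 halts when the variance against every expert is large, and its excess risk is then at most zero with high probability. This leaves open on which instances one can stop, and how soon.

We measure the room for improvement by the *gain* of the instance,
$$R^\star-\min_{f\in\operatorname{conv}\mathcal F}R(f).$$
A *rule* is a possibly randomized procedure that knows $\mathcal F$, halts after a stopping time $S$, and returns a function $\hat f$. Given a margin $\Delta\ge0$, the rule *errs* if $S<\infty$ and $R(\hat f)>R^\star-\Delta$. HZC consider $\Delta=0$.

Let $T^\star$ be the infimum of all $T$ for which some rule has error probability at most $\delta$ and $\mathbb ES\le T$ on every instance with $K$ experts and gain at least $\Gamma$. Throughout, $K\ge4$, $0<\delta\le1/100$, $0<\Gamma\le1/128$, and
$$L=\log(K/\delta),\qquad \omega=\Gamma\sqrt{KL}+K\Delta.$$

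**Theorem 1.** *There are absolute constants $c,C>0$ such that, for $0\le\Delta\le c\Gamma$,*
$$c\left(\frac L\Gamma+\frac{\log(1+\omega)}{\Gamma^2}\right)\le T^\star\le C\left(\frac L\Gamma+\frac{\min\{\omega,\log K\}}{\Gamma^2}\right).$$

The two sides match when $\omega=O(1)$, which covers all sufficiently small $\Gamma$. They also match when $\omega\ge K^{\Omega(1)}$. In between, they differ by a factor $O(\log K)$.

**Example 1.** For $\delta=1/100$ and $\Gamma\le1/K$,
$$T^\star=\Theta\left(\frac{\sqrt{K\log K}}{\Gamma}+\frac{K\Delta}{\Gamma^2}\right).$$
So order $\log(K)/\Gamma$ samples bring the learner within $\Gamma$ of the best expert. It takes $\sqrt{K\log K}/\Gamma$ samples to overtake that expert, and $K/\Gamma$ to collect a fixed fraction of the gain.

**Remark 2.** The following calculation gives the intuition. Suppose that $\theta\in\mathbb R^K$, with $\|\theta\|^2=\Gamma$, is observed with noise of variance $1/T$ per coordinate. Multiplying the observation by $\epsilon$ improves on the zero estimate by $2\epsilon\Gamma-\epsilon^2(\Gamma+K/T)$ on average. For $T\le K/\Gamma$, the best $\epsilon$ gives about $T\Gamma^2/K$. Not knowing the best expert costs $\log(K)/T$, and these two quantities balance at $T=\sqrt{K\log K}/\Gamma$.

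**Proposition 3 (Informal).** *For large $K$, no rule that returns a convex combination attains this rate. The variance rule of HZC may never stop, even with two experts and a constant gain.*

**Contributions and Outline.** Section 3 gives the rule behind the upper bound. Its main step obtains the improvement $T\Gamma^2/K$ for an unknown, arbitrarily ill-conditioned design and a misspecified model. Section 4 contains the lower bound of Theorem 1, the formal version of Proposition 3, and a lower bound for rules that do not know $\Gamma$. Section 5 lists what remains open. The proofs are in the appendices.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. We write $\|\cdot\|$ for the Euclidean, operator or $L_2$ norm, as appropriate. The expectation $\mathbb E_P$ is over one fresh pair $(X,Y)$, and $\mathbb E_{t-1}$ is conditional on everything before round $t$.

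## 2. Related work

**Optimal rates of aggregation.** Model selection and convex aggregation were formulated by Nemirovski (2000), and their minimax rates are due to Tsybakov (2003). Audibert (2007) attained the model selection rate with high probability, and Wintenberger (2017) and HZC did so by online to batch conversion. Empirical risk minimization over $\operatorname{conv}\mathcal F$ comes within $O((K+\log(1/\delta))/T)$ of the best convex combination with probability $1-\delta$ (Lecué, 2013, Theorem A). In Example 1 this gives $T^\star=O(K/\Gamma)$, the best earlier bound known to us.

**Negative excess risk.** Before HZC, Puchkin and Zhivotovskiy (2021) exploited a negative excess risk in active learning with abstention. Chen, Klusowski and Tan (2023) prove that stacking nested least squares fits strictly improves on the fit selected by AIC or BIC, under a fixed design and Gaussian noise. Their benchmark is selected from the data, whereas ours is the true best element of an arbitrary dictionary.

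**Weak signals.** A linear signal can be detected, and its strength estimated, with a sample size that scales as the square root of the dimension. This is known for isotropic or known designs (Baraud, 2002; Ingster, Tsybakov and Verzelen, 2010; Kong and Valiant, 2018). Our lower bound uses the second moment method from this literature. Goldman, Kearns and Schapire (1995) found a related square-root effect in weak PAC learning. For unrestricted covariances and coefficients, Kong and Valiant show that detection needs a sample size linear in the dimension. We avoid this obstacle because our comparator is a convex combination of bounded functions.

## 3. Our Algorithm

We add to the dictionary some candidates that may be slightly better than every expert. We then use (1) to certify the improvement.

### 3.1 A Test for Negative Excess Risk

Run the algorithm in (1) on $n$ samples with a fixed set $\mathcal G\supseteq\mathcal F$, and call $\hat f=\frac1n\sum_t\hat f_t$ the *aggregate* of $\mathcal G$. The run *passes at level* $\Lambda>0$ if
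$$\mathcal R(f)+\tfrac18V(f)\le-128\Lambda\quad\text{for all }f\in\mathcal F.\tag{2}$$
By (1), a large variance against every expert is enough to pass, as in HZC. The test can also succeed when the variance is small.

**Lemma 4.**

(a) *For $x>0$, with probability at least $1-e^{-x}$, we have $R(\hat f)\le R^\star+(32\log|\mathcal G|+128x)/n$, and (2) implies $R(\hat f)\le R^\star-128(\Lambda-x)/n$.*

(b) *If $\log|\mathcal G|\le4\Lambda$ and $R(g)\le R^\star-768\Lambda/n$ for some $g\in\mathcal G$, then (2) holds with probability at least $1-(K+1)e^{-\Lambda}$.*

### 3.2 A Weak Improvement of a Given Predictor

Fix $f_0:\mathcal X\to[-1,1]$ and $\Lambda\ge\log K$. Let $\phi_j=f_j-f_0$ and $\phi=(\phi_1,\dots,\phi_K)$. From one batch of $n$ samples, form
$$A=I+\sum_{t=1}^n\phi(X_t)\phi(X_t)^\top,\qquad w(x)=\frac1{1+\phi(x)^\top A^{-1}\phi(x)},\qquad\psi(x)=w(x)A^{-1/2}\phi(x).$$
Set $\epsilon_0=1/2400$ and $\epsilon=\epsilon_0\min\{1,\sqrt{\Lambda/K}\}$. On a second batch $(X'_t,Y'_t)_{t\le n}$, run gradient descent from $z_0=0$:
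$$z_t=z_{t-1}+\epsilon\big(Y'_t-f_0(X'_t)-\langle z_{t-1},\psi(X'_t)\rangle\big)\psi(X'_t),\qquad\bar z=\frac1n\sum_{t=1}^nz_t.$$
With $s=\lceil\Lambda/\log K\rceil$ and $\epsilon'=\min\{1/2,\sqrt{s\Lambda/n}\}$, the *candidates* are:

1. $f_0+\epsilon(1-w)\phi_j$, for $j\le K$;
2. $f_0+\epsilon_0\langle\bar z,\psi\rangle$;
3. $f_0+\frac{\epsilon'}s(\phi_{j_1}+\dots+\phi_{j_s})$, for $j_1,\dots,j_s\le K$.

The first kind handles points of high leverage. These have mass $O(K/n)$, so moving towards a single expert on them costs little. The second kind handles the remaining points. The third kind is needed only when $\omega>\log K$.

**Lemma 5.** *There is an absolute constant $C_1$ such that, if*
$$R(f_0)-\min_{f\in\operatorname{conv}\mathcal F}R(f)\ge C_1\left(\frac\Lambda n+\min\left\{\frac{\sqrt{K\Lambda}}n,\sqrt{\frac{\log K}n}\right\}\right),\tag{3}$$
*then with probability at least $0.94$ some candidate has risk at most $R(f_0)-928\Lambda/n$.*

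### 3.3 The Stopping Rule

> **Algorithm 1: Early stopping with an enlarged dictionary**
>
> **Input:** $\delta$, $\Delta$, and an integer $n_0\ge1$.
>
> **For** $k=1,2,\dots$:
> 1. Set $n=2^kn_0$, $L_k=\log(2Kk^2/\delta)$ and $\Lambda=L_k+n\Delta$. Draw four new batches of size $n$.
> 2. Let $f_0$ be the aggregate of $\mathcal F$ on the first batch.
> 3. Build the candidates from the next two batches and clip them to $[-1,1]$. Let $\mathcal G$ consist of these functions, $f_0$ and $\mathcal F$.
> 4. Compute the aggregate $\hat f$ of $\mathcal G$ on the last batch. If (2) holds, stop and return $\hat f$.

Define
$$N(y)=\frac y\Gamma+\frac{\min\{\Gamma\sqrt{Ky}+K\Delta,\ \log K\}}{\Gamma^2}.$$

**Theorem 6.** *Algorithm 1 errs with probability at most $\delta$ on every instance. If the gain is at least $\Gamma$ and $\Delta\le c\Gamma$, then*
$$\mathbb ES\le\begin{cases}C\,N(L)&\text{for }n_0=\lceil N(L)\rceil,\\ C\,N\big(L+\log\log(1/\Gamma)\big)&\text{for }n_0=1.\end{cases}$$

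The first case is the upper bound of Theorem 1. In the second case the algorithm does not use $\Gamma$. If the third kind of candidate is omitted, each stage takes time polynomial in $K$ and $n$, and the theorem holds with the minimum in $N$ replaced by its first entry.

## 4. Lower Bounds

### 4.1 Lower Bounds: Arbitrary Rules

Our hard dictionaries have two halves. The first half contains the best expert, hidden among near-copies that the learner cannot tell apart. The second half carries the gain, spread over many weak coordinates. A learner that picks the wrong copy has to recover its loss from the second half. Doing so would yield a test for a signal that is too weak to detect with the implied confidence.

**Theorem 7.** *For every $\Delta\ge0$, we have $T^\star\ge c\big(L/\Gamma+\log(1+\omega)/\Gamma^2\big)$. This holds even if the distribution of $X$ is known.*

### 4.2 Lower Bounds: Convex Weights

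A rule with signed weights profits from a slight advantage in guessing the sign of each coefficient. A rule with convex weights has to find coefficients that are more likely positive than negative. This is much harder when most of them are negative. Juditsky and Nemirovski (2002) found a similar effect in tests of positivity.

**Theorem 8.** *Let $K\ge82$, $\Gamma\le1/(2560K)$ and $\Delta=0$. Suppose that a rule always returns an element of $\operatorname{conv}\mathcal F$ and errs with probability at most $1/100$ on every instance with gain at least $\Gamma$. Then $\mathbb ES\ge cK/(\Gamma\log K)$ on one of these instances.*

Thus no choice of expert weights or stopping criterion in the scheme of HZC can beat empirical risk minimization by more than a factor $O(\log K)$. For their particular rule, the obstruction is stronger.

**Proposition 9.** *Run Algorithm 3 of HZC with the loss $\frac12(y-Y)^2$ and the tuning $M=1$, $\eta=1/8$ of their Section 4.1. There is an instance with two experts and positive gain on which, for every budget $T$ and threshold $\mathcal S>0$, it stops early with probability at most $C/\mathcal S$.*

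Their threshold is at least $\log(\log(T)/\delta)$, so this probability tends to zero as $T$ grows. On the same instance, Algorithm 1 with $\Delta=0$ and $n_0=1$ stops after $O(\log(1/\delta))$ samples on average.

### 4.3 Lower Bounds: Unknown Gain

The threshold of HZC contains a $\log\log T$ term. An argument in the spirit of Farrell (1964) shows that a rule which is correct on all instances must pay such a term in its stopping time.

**Theorem 10.** *Let $K=4$ and $\Delta=0$. If a rule errs with probability at most $1/100$ on every instance, then there are instances with arbitrarily small gain $\Gamma>0$ on which $\mathbb ES\ge c\log\log(1/\Gamma)/\Gamma$.*

## 5. Further Extensions

Given a budget $T$, one can interrupt Algorithm 1 at time $T$ and return the aggregate of $\mathcal F$ on all the data. By Lemma 4(a), this retains the excess risk $O(L/T)$ when there is no early stop, with total failure probability at most $2\delta$.

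We leave three questions open. The first is the gap in Theorem 1 for $1\ll\omega\le K^{o(1)}$. The second is the factor $\log K$ between Theorem 8 and empirical risk minimization. The third is the case of general strongly convex losses, since our improvement step uses the smoothness of the squared loss.

## References

- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.
- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.
- Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.
- X. Chen, J. Klusowski and Y. S. Tan. Error reduction from stacked regressions. arXiv:2309.09880, 2023.
- R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
- J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*, 2002.
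- S. Goldman, M. Kearns and R. Schapire. On the sample complexity of weakly learning. *Inform. and Comput.*, 1995.
- D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi. A regret-variance trade-off in online learning. arXiv:2206.02656, 2022.
- Y. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.*, 2010.
- A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.*, 2002.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.
- G. Lecué. Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli*, 2013.
- J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.
- A. Nemirovski. *Topics in Non-parametric Statistics*. Saint-Flour lecture notes, 2000.
- N. Puchkin and N. Zhivotovskiy. Exponential savings in agnostic active learning through abstention. *COLT*, 2021.
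- A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.
- O. Wintenberger. Optimal learning with Bernstein online aggregation. *Machine Learning*, 2017.

## Appendix A. Details of Section 3 (Our Algorithm)

**Proof of Lemma 4.** We use a supermartingale as in Wintenberger (2017). Fix $g\in\mathcal G$ and let $r_t$ be the $t$-th summand of $\mathcal R(g)$. Then $|r_t|\le4$ and $\sum_tr_t^2\le16V(g)$. Put
$$\bar{\mathcal R}(g)=\sum_t\mathbb E_{t-1}r_t=\sum_t\big(R(\hat f_t)-R(g)\big).$$
Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the variables $y_t=\pm r_t/128$ satisfy $\mathbb E\exp\sum_t(y_t-y_t^2-\mathbb E_{t-1}y_t)\le1$. So, for either fixed sign, with probability at least $1-e^{-x}$,
$$\pm\big(\bar{\mathcal R}(g)-\mathcal R(g)\big)\le\tfrac18V(g)+128x.\tag{4}$$

For (a), let $g$ be a best expert in $\mathcal F$. Convexity and (4) give
$$n(R(\hat f)-R^\star)\le\mathcal R(g)+V(g)/8+128x.$$
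The two claims follow from (1) and (2), respectively.

For (b), take $x=\Lambda$. Apply (4) to $g$ with the plus sign and to every $f\in\mathcal F$ with the minus sign. By (1), $\bar{\mathcal R}(g)\le256\Lambda$. Hence $\bar{\mathcal R}(f)\le-512\Lambda$, and
$$\mathcal R(f)\le-384\Lambda+V(f)/8.$$
Inequality (1) also gives $\mathcal R(f)\le128\Lambda-V(f)/2$. The average of these two bounds implies (2). ∎

Let $M=\mathbb E_P\,\psi\psi^\top$, and note that $\|\psi\|^2=w(1-w)\le1/4$. The first bound below is the leverage calculation of Forster and Warmuth (2002); see also Mourtada, Vaškevičius and Zhivotovskiy (2021). The second applies the same idea to two points.

**Lemma 11.** *On average over the batch defining $A$, we have $\mathbb E\,\mathbb E_P(1-w)\le K/n$ and $\mathbb E\operatorname{tr}M^2\le K/n^2$.*

**Proof.** Append $l\in\{1,2\}$ fresh points to the batch. Let $\Phi$ have the $n+l$ values of $\phi$ as rows, and let $\Phi_l$ be its last $l$ rows. The matrix $H=\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top$ satisfies $\operatorname{tr}H^2\le\operatorname{tr}H\le K$. By the Woodbury identity, its last $l\times l$ block is $I-(I+Q)^{-1}$, where $Q=\Phi_lA^{-1}\Phi_l^\top$.

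For $l=1$ this block is $1-w(X)$, and exchangeability bounds its mean by $K/(n+1)$. For $l=2$,
$$|H_{n+1,n+2}|=\frac{|Q_{12}|}{\det(I+Q)}\ge\frac{|Q_{12}|}{(1+Q_{11})(1+Q_{22})}=|\langle\psi(X),\psi(X')\rangle|.$$
Exchangeability now gives $\mathbb E\operatorname{tr}M^2=\mathbb E\langle\psi(X),\psi(X')\rangle^2\le K/((n+1)(n+2))$. ∎

**Proof of Lemma 5.** Put $\xi=Y-f_0(X)$, so that $|\xi|\le2$, and define
$$D(g)=R(f_0)-R(f_0+g)=2\mathbb E_P\,\xi g-\mathbb E_P\,g^2.$$
Write a best convex combination as $f_0+h$, where $h=\langle\pi,\phi\rangle$ and $\pi$ is a probability vector. Let $a=\mathbb E_P\,\xi h$. The left side of (3) is $D(h)>0$, so $a\ge D(h)/2$ and $\mathbb E_Ph^2\le2a$.

*Step 1: large gains.* Suppose that the minimum in (3) is $\sqrt{\log(K)/n}$. We use Maurey's sampling argument. Draw $j_1,\dots,j_s$ independently from $\pi$. The variance of $\phi_{j_1}(x)$ is at most $1$ for every $x$. So the corresponding candidate of the third kind improves on $f_0$, on average, by at least
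$$2\epsilon'a-\epsilon'^2(2a+1/s)\ge\epsilon'a-\Lambda/n.$$
Since $\epsilon'\ge\min\{1/2,\Lambda/\sqrt{n\log K}\}$, this is at least $(C_1/4-1)\Lambda/n$, which suffices.

From now on, the minimum in (3) is $\sqrt{K\Lambda}/n$. With $C_2=\epsilon_0C_1/2$, which we may take as large as needed,
$$\epsilon na\ge C_2\Lambda,\qquad\Lambda\ge\max\{1,\epsilon^2K\}.\tag{5}$$

*Step 2: splitting the gain.* Let $\vartheta=A^{1/2}\pi$. Then $\langle\vartheta,\psi\rangle=wh$, so $\vartheta^\top M\vartheta\le2a$. Also,
$$\mathbb E\|\vartheta\|^2=\|\pi\|^2+n\mathbb E_Ph^2\le3na.$$
By Lemma 11 and Markov's inequality, with probability at least $0.97$,
$$\mathbb E_P(1-w)\le\frac{100K}n,\qquad\operatorname{tr}M^2\le\frac{100K}{n^2},\qquad\|\vartheta\|^2\le300na.\tag{6}$$
Condition on a batch satisfying (6). If $\mathbb E_P\,\xi(1-w)h\ge a/2$, then $\mathbb E_P\,\xi(1-w)\phi_j\ge a/2$ for some $j$. In that case
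$$D\big(\epsilon(1-w)\phi_j\big)\ge\epsilon a-400\epsilon^2K/n\ge(C_2-400)\Lambda/n,$$
and we are done. Otherwise, $u=\mathbb E_P\,\xi\psi$ satisfies $\langle u,\vartheta\rangle\ge a/2$.

*Step 3: the mean of gradient descent.* We separate the mean from the noise, as is usual for averaged least squares iterations (Bach and Moulines, 2013). With $B=I-\epsilon M$, write $z_t=Bz_{t-1}+\epsilon u+\epsilon\zeta_t$. The $\zeta_t$ are martingale differences, and
$$z_t=m_t+\epsilon\sum_{r=1}^tB^{t-r}\zeta_r,\qquad m_t=p_t(M)u,\qquad p_t(\lambda)=\epsilon\sum_{r=0}^{t-1}(1-\epsilon\lambda)^r.$$
For $\lambda\in[0,1/4]$ and $t\le n$,
$$\frac tn\,p_n(\lambda)\le p_t(\lambda)\le p_n(\lambda)\le\min\{\epsilon n,1/\lambda\},\qquad\frac1{p_n(\lambda)}\le\lambda+\frac1{\epsilon n}.$$
The last bound follows from $(1-\epsilon\lambda)^n\le1/(1+n\epsilon\lambda)$. Setting $b=\langle u,m_n\rangle$, we obtain
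$$\langle u,m_t\rangle\ge tb/n,\qquad m_t^\top Mm_t\le b,\qquad\|m_t\|^2\le\epsilon nb.\tag{7}$$
By Cauchy–Schwarz and (6),
$$a^2/4\le\langle u,\vartheta\rangle^2\le b\,\vartheta^\top p_n(M)^{-1}\vartheta\le b\,(2a+300a/\epsilon).$$
Hence $b\ge\epsilon a/1208$. By (5), we may assume that $nb\ge12800\max\{1,\epsilon^2K\}$.

*Step 4: the noise.* For positive semidefinite $W$, bounding a covariance by a second moment gives
$$\mathbb E\,\zeta_t^\top W\zeta_t\le\mathbb E\,\mathbb E_P\big[(\xi-\langle z_{t-1},\psi\rangle)^2\,\psi^\top W\psi\big]\le8\operatorname{tr}(WM)+\tfrac12\|W\|\,\mathbb E\,z_{t-1}^\top Mz_{t-1}.\tag{8}$$
Let $\Sigma=\sum_{t=1}^n\mathbb E\,z_t^\top Mz_t$ and $W_r=\sum_{i=0}^{n-r}MB^{2i}$. Then $W_r\preceq nM$ and $\|W_r\|\le1/\epsilon$. Orthogonality of martingale differences and (6)–(8) yield
$$\Sigma\le nb+\epsilon^2\sum_{r=1}^n\mathbb E\,\zeta_r^\top W_r\zeta_r\le nb+800\epsilon^2K+\frac\epsilon2\Sigma.$$
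Thus $\Sigma\le3nb$. By convexity and Markov's inequality, $\bar z^\top M\bar z\le300b$ with probability at least $0.99$.

Next,
$$n\langle u,\bar z\rangle=\sum_{t=1}^n\langle u,m_t\rangle+\sum_{r=1}^n\langle m_{n-r+1},\zeta_r\rangle.$$
The first sum is at least $nb/2$. By (7), and by (8) with $W=m_{n-r+1}m_{n-r+1}^\top$, the second sum has variance at most $8nb+\frac32\epsilon(nb)^2$. Chebyshev's inequality gives
$$\Pr(\langle u,\bar z\rangle<b/4)\le128/(nb)+24\epsilon\le0.02.$$
Outside these two exceptional events,
$$D(\epsilon_0\langle\bar z,\psi\rangle)\ge\frac{\epsilon_0b}2-300\epsilon_0^2b\ge\frac{\epsilon_0b}4\ge\frac{\epsilon_0C_2}{4832}\cdot\frac\Lambda n.$$
This is at least $928\Lambda/n$ for large $C_2$. The total failure probability is at most $0.06$. ∎

**Proof of Theorem 6.** At stage $k$, condition on everything before the last batch. Lemma 4(a) with $x=L_k$ bounds the probability of stopping with an error at this stage by $e^{-L_k}$. These bounds sum to at most $\delta$.

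Now let the gain be at least $\Gamma$. Suppose that $n\ge C_3N(L_k)$ for a large constant $C_3$. We have
$$\frac\Lambda n=\frac{L_k}n+\Delta,\qquad\frac{\sqrt{K\Lambda}}n\le\frac{\sqrt{KL_k}}n+\sqrt{\frac{K\Delta}n}.$$
So, for $\Delta\le c\Gamma$, both $768\Lambda/n$ and the right side of (3) are at most $\Gamma/2$.

By Lemma 4(a), $R(f_0)\le R^\star+160\Lambda/n$ except with probability $e^{-\Lambda}$. If $R(f_0)\le R^\star-768\Lambda/n$, then $f_0$ itself meets the hypothesis of Lemma 4(b). Otherwise (3) holds, and by Lemma 5 some candidate meets it with probability at least $0.94$. Clipping does not increase risk, and $|\mathcal G|\le2K+2+Ke^\Lambda\le e^{4\Lambda}$. The stage therefore stops with conditional probability at least
$$0.94-(K+2)e^{-\Lambda}\ge0.93.$$

In the first case of the theorem, put $L'=L$ and $k_0=0$. In the second, put $L'=L+\log\log(1/\Gamma)$ and $k_0=\lceil\log_2N(L')\rceil$. Here $N(L')\le2L'/\Gamma^2$ implies $\log k_0\le CL'$. In both cases, for $j\ge1$,
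$$N(L')\le2^{k_0}n_0\le2N(L'),\qquad L_{k_0+j}\le CjL'.$$
The function $N$ is increasing, and $N(ty)\le tN(y)$ for $t\ge1$. Hence $n\ge C_3N(L_k)$ at every stage $k=k_0+j$ with $j$ at least an absolute constant $j_0$. Consequently,
$$\mathbb ES\le CN(L')\sum_{j\ge0}2^j(0.07)^{\max\{j-j_0,0\}}\le CN(L').\qquad∎$$

## Appendix B. Details of Section 4 (Lower Bounds)

The three theorems use one family of instances. Let $X=(U,Z)$ be uniform on $\{\pm1\}^q\times\{\pm1\}^d$. Fix $0<\beta\le1/4$. For $i\le q$ and $\|\theta\|_1\le1/4$, let $P_{i,\theta}$ be the distribution with $Y\in\{\pm1\}$ and
$$\mathbb E[Y\mid X]=f_{i,\theta}(X)=\beta U_i+\langle\theta,Z\rangle.$$
The dictionary consists of $\beta U_1,\dots,\beta U_q$ and some of the functions $\pm Z_j$, with repetitions if needed to reach size $K$. We have $R(g)-R(f_{i,\theta})=\|g-f_{i,\theta}\|^2$. The best expert is $\beta U_i$, at squared distance $\|\theta\|^2$ from $f_{i,\theta}$.

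Let $\hat a$ and $\hat\theta$ be the coefficients of the output $\hat f$ along the orthonormal functions $(U_i)$ and $(Z_j)$. Let $\hat\imath$ maximize $\hat a_i$. If $\hat\imath\ne i$, then $\|\hat a-\beta e_i\|^2\ge\beta^2/2$, where $e_i$ is the $i$-th basis vector. By Bessel's inequality, whenever the rule stops without error and $\hat\imath\ne i$,
$$2\langle\hat\theta,\theta\rangle-\|\hat\theta\|^2\ge\beta^2/2+\Delta.\tag{9}$$

For regression functions $f,f',f''$ bounded by $1/2$, the one-sample likelihood ratios satisfy
$$\mathbb E_f\left[\frac{1+Yf'}{1+Yf}\cdot\frac{1+Yf''}{1+Yf}\right]=1+\mathbb E\,\frac{(f'-f)(f''-f)}{1-f^2}.\tag{10}$$
By Cauchy–Schwarz, any event $E$ determined by $n$ samples and independent randomness therefore satisfies
$$P_{f'}(E)^2\le P_f(E)\exp\big(\tfrac43n\|f-f'\|^2\big).\tag{11}$$

### B.1 Arbitrary Rules

Set
$$r=\lfloor K/4\rfloor,\quad q=2r,\quad k=\min\{r,\lfloor1/(32\Gamma)\rfloor\},\quad m=\lfloor r/k\rfloor,\quad d=km,\quad\alpha=\sqrt{2\Gamma/k}.$$
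Include all the functions $\pm Z_j$ in the dictionary. Split the $d$ coordinates into $k$ blocks of size $m$. Draw $\theta$ by choosing, independently in each block, one uniform coordinate and giving it the value $\pm\alpha$ with a uniform sign. All other coordinates are zero. Then $\|\theta\|^2=2\Gamma$ and $\|\theta\|_1\le1/4$. Let $P_i$ be the joint law of this $\theta$ and of data drawn from $P_{i,\theta}$.

**Lemma 12.** *There is an absolute constant $c_1>0$ with the following property. Let $\rho>0$ and $n\le c_1\Gamma^{-2}\log(1+K\rho^2)$. Every vector $v$ with $\|v\|\le1$ computed from $n$ samples satisfies $P_i(\langle v,\theta\rangle\ge\rho)\le2e^{-n\rho^2/32}$.*

**Proof.** The claim is trivial unless $\rho^2\le2\Gamma$ and $n\rho^2\ge8$. Draw $n$ further samples, and let
$$E=\Big\{\sum_{t=n+1}^{2n}Y_t\langle v,Z^{(t)}\rangle\ge n\rho/2\Big\},$$
where $Z^{(t)}$ is the $Z$-part of $X_t$. Given $v$ and $\theta$, the sum has mean $n\langle v,\theta\rangle$ and variance at most $n$. Chebyshev's inequality gives $P_i(E)\ge\frac12P_i(\langle v,\theta\rangle\ge\rho)$. Under $P_{i,0}$, the vectors $Y_tZ^{(t)}$ are uniform on the cube, so Hoeffding's inequality gives $P_{i,0}(E)\le e^{-n\rho^2/8}$.

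Let $\theta'$ be an independent copy of $\theta$, and let $y=3n\alpha^2=6n\Gamma/k$. By (10), the likelihood ratio of $2n$ samples under $P_i$ against $P_{i,0}$ has second moment
$$\mathbb E\left(1+\frac{\langle\theta,\theta'\rangle}{1-\beta^2}\right)^{2n}\le\left(1+\frac{\cosh y-1}m\right)^k\le\exp\left(\frac{3n\Gamma}m(e^y-1)\right).$$
The last step uses $\cosh y-1\le y(e^y-1)/2$. The right side is at most $e^{n\rho^2/16}$ provided that
$$n\le\frac k{6\Gamma}\log\left(1+\frac{m\rho^2}{48\Gamma}\right).\tag{12}$$
In that case Cauchy–Schwarz gives $P_i(E)\le e^{-n\rho^2/32}$, as required.

It remains to check (12). If $k=r$, then $m=1$, and the right side is at least $cK\rho^2/\Gamma^2$ because $\rho^2\le2\Gamma$. Otherwise $k\ge1/(64\Gamma)$ and $m\ge r/(2k)\ge2K\Gamma$, so the right side is at least $\log(1+K\rho^2/24)/(384\Gamma^2)$. In both cases (12) holds for small $c_1$. ∎

**Proof of Theorem 7.** Take any $T>T^\star$ and a rule that witnesses it. Set
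$$\beta^2=\min\{8\Gamma,\ L/(20T)\}.$$
The function $(1-\|\theta\|_1)\beta U_i+\langle\theta,Z\rangle$ lies in $\operatorname{conv}\mathcal F$, at squared distance at most $\beta^2/16$ from $f_{i,\theta}$. So every instance in the support of the prior has gain at least $\Gamma$. Hence $P_i(S\le2T)\ge1/2$ for all $i$.

We first show that, for some $i$,
$$P_i(S\le2T,\ \hat\imath\ne i)>2\delta.\tag{13}$$
Suppose not, and let $E_i=\{S\le2T,\ \hat\imath=i\}$. Then $P_i(E_i)\ge0.48$ for all $i$. Moreover, some $i\ne1$ has $P_1(E_i)\le2\delta/(q-1)\le14e^{-L}$. Apply (11) for each $\theta$ and average, using Jensen's inequality. Since $L\ge\log400$, we obtain the contradiction
$$0.48^2\le14e^{-L}e^{16T\beta^2/3}\le14e^{-11L/15}<0.18.$$

Fix $i$ as in (13), and put $\rho=\sqrt{\beta^2/2+\Delta}$. Let $v=\hat\theta/\|\hat\theta\|$ if $S\le2T$ and $\hat\theta\ne0$, and let $v=0$ otherwise. On $\{S\le2T\}$, inequality (9) implies $\langle v,\theta\rangle\ge\rho$. The error probability is at most $\delta$, so (13) gives
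$$P_i(\langle v,\theta\rangle\ge\rho)>\delta.$$
In particular, $\rho^2\le2\Gamma$. This forces $\beta^2=L/(20T)\le4\Gamma$, so $T\ge L/(80\Gamma)\ge1$.

Regard $v$ as a function of $n=\lceil1280T\rceil$ samples. Then $2e^{-n\rho^2/32}\le2e^{-L}\le\delta$, so $n$ must violate the hypothesis of Lemma 12. With $\tau=T\Gamma^2$ and $\omega_0=\Gamma\sqrt{KL}$, this says that
$$\tau\ge c\log\left(1+K\Delta+\frac{\omega_0^2}{40\tau}\right).$$
Thus $\tau\ge c\log(1+K\Delta)$. Also, either $\tau\ge\omega_0$ or $\omega_0^2/\tau\ge\omega_0$, and in both cases $\tau\ge c\log(1+\omega_0)$. Together these give $\tau\ge c\log(1+\omega)$. Letting $T$ decrease to $T^\star$ completes the proof. ∎

### B.2 Convex Weights

**Proof of Theorem 8.** Take $q=2$, $k=\lfloor(K-2)/80\rfloor$, $d=80k$ and $\alpha=\sqrt{2\Gamma/k}$. Include the functions $Z_j$ but not their negatives, so that $\hat\theta$ has nonnegative entries.

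Draw $i$ uniformly. Independently in each of $k$ blocks of size $80$, set one uniform coordinate of $\theta$ to $\alpha$ and the others to $-\alpha$. The bound on $\Gamma$ gives $\|\theta\|_1\le1/4$. Placing weight $\alpha$ on each positive coordinate, and the remaining weight on $\beta U_i$, shows that the gain is at least $2\Gamma-\beta^2$.

Let $n=\lfloor1/(512\alpha^2\log d)\rfloor$. Choose $\beta^2\le\Gamma$ so small that, for every $\theta$, the laws of $n$ samples under $P_{1,\theta}$ and $P_{2,\theta}$ are within $1/10$ in total variation. Suppose that $P_{i,\theta}(S\le n)\ge1/2$ for all $i$ and $\theta$. Under the prior, $\Pr(S\le n,\hat\imath\ne i)\ge1/5$, so by (9),
$$\Pr(S\le n,\ \langle\hat\theta,\theta\rangle>0)\ge0.19.$$
When $S\le n$ and $\hat\theta\ne0$, draw an index $\hat\jmath$ with probabilities proportional to $\hat\theta_j$. Otherwise leave it undefined. If $\langle\hat\theta,\theta\rangle>0$, more than half of the weight lies on positive coordinates. Therefore $\Pr(\theta_{\hat\jmath}>0)\ge0.095$.

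For an upper bound, let $\theta$ and $\theta'$ differ in at most one block. The one-sample log likelihood ratio of $P_{i,\theta}$ to $P_{i,\theta'}$ lies in $[-8\alpha,8\alpha]$. By (10) and Jensen's inequality, its mean under $P_{i,\theta}$ is at most $11\alpha^2$. By Hoeffding's inequality, its sum over $n$ samples exceeds $1$ with probability at most $1/d$. Hence
$$P_{i,\theta}(\hat\jmath=j)\le e\,P_{i,\theta'}(\hat\jmath=j)+1/d.$$
Draw $\theta$ conditionally on $\theta_j>0$, and obtain $\theta'$ by redrawing the block that contains $j$. This gives
$$\Pr(\hat\jmath=j\mid\theta_j>0)\le e\Pr(\hat\jmath=j)+1/d.$$
Multiplying by $1/80$ and summing over $j$ yields $\Pr(\theta_{\hat\jmath}>0)\le(e+1)/80<0.05$, a contradiction.

So $P_{i,\theta}(S>n)>1/2$ on some instance. On that instance, $\mathbb ES\ge(n+1)/2\ge k/(2048\,\Gamma\log d)$. ∎

**Proof of Proposition 9.** Take the constant experts $f_1=0$ and $f_2=1/2$. Let $Y\in\{\pm1/2\}$ have mean $1/160$. The constant $1/160$ lies in the convex hull and is strictly better than both experts.

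With $g_t=\hat y_t-Y_t$, the algorithm of HZC uses exponential weights on the surrogate losses $x+x^2$, where $x=(f_i-\hat y_t)g_t/8$. Let $p_t$ be the weight of $f_2$, so that $\hat y_t=p_t/2$. Then
$$p_{t+1}\le\exp\Big(-\sum_{s\le t}d_s\Big),\qquad d_t=\frac{g_t}{16}+\frac{(1-2p_t)g_t^2}{256}.$$
Since $1/5\le\mathbb E_{t-1}g_t^2\le1$,
$$\mathbb E_{t-1}d_t\ge\frac{p_t}{32}-\frac1{2560}+\frac1{1280}-\frac{p_t}{128}\ge\frac1{2560}.$$
As $|d_t|\le1$, Azuma's inequality gives $\mathbb Ep_{t+1}\le2e^{-ct}$. Over an infinite run, therefore, $\mathbb EV(f_1)\le\sum_t\mathbb Ep_t\le C$. An early stop requires $V(f_1)\ge8\mathcal S$, and Markov's inequality finishes the proof. ∎

### B.3 Unknown Gain

**Proof of Theorem 10.** Use the dictionary $\{\beta U_1,\beta U_2,Z_1,-Z_1\}$, so that $\theta$ is a scalar. Fix an integer $J\ge256$, and put
$$\theta_j=J^{-j/2}\quad(1\le j\le J),\qquad n_j=\lfloor\tfrac38J^j\log J\rfloor\quad(0\le j\le J).$$
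Choose $\beta>0$ so small that the laws of $n_J$ samples under $P_{1,0}$ and $P_{2,0}$ are within $1/100$ in total variation.

When $\theta=0$, inequality (9) is impossible, so stopping with $\hat\imath\ne i$ is an error. Hence
$$P_{1,0}(S\le n_J)\le P_{1,0}(S\le n_J,\hat\imath=2)+P_{2,0}(S\le n_J,\hat\imath=1)+0.01\le0.03.$$
Some $j\in\{1,\dots,J\}$ has $P_{1,0}(n_{j-1}<S\le n_j)\le1/J$. Apply (11) to the events $\{S\le n_{j-1}\}$ and $\{n_{j-1}<S\le n_j\}$. The exponential factors are at most $2$ and $\sqrt J$, respectively, so
$$P_{1,\theta_j}(S\le n_j)\le\sqrt{0.06}+J^{-1/4}<1/2.$$
On this instance, $\mathbb ES\ge\frac3{16}J^j\log J$. Its gain $\Gamma$ lies between $(1-\beta^2)J^{-j}$ and $J^{-j}$, so $\log\log(1/\Gamma)\le2\log J$. Therefore $\mathbb ES\ge c\log\log(1/\Gamma)/\Gamma$. Finally, $\Gamma\le1/J$, and $J$ can be taken arbitrarily large. ∎
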